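\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Anytime Probabilistic Group Testing with a Linear Number of Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each of $n$ items is defective independently with probability $\lambda/\log n$, noiseless nonadaptive group testing needs $(\min\{1,\lambda/\log^2 2\}+o(1))n$ tests. We ask whether optimal designs can be nested, so that one fixed sequence of tests is nearly optimal wherever it is stopped. They cannot. For a known $\lambda=\xi\log^2 2$ with $0<\xi<1$, the best sequence loses asymptotically a factor of exactly $1/(1-(1-\xi)e^{\xi-1})$ in the number of tests, in the worst case over error probabilities in $[0,1/2]$. This factor tends to $e/(e-1)$ as $\xi\to0$. The same formula holds for a fixed error probability and an unknown prevalence, if pools hold at most $w$ items with $1\ll w\ll\log n$ and the lowest possible prevalence needs $\xi n$ tests. With an unknown prevalence and unrestricted pools, the factor is below $7/4$, and for small $\xi$ it is strictly above $e/(e-1)$. All three results come from a characterization, up to $o(n)$, of the lengths $O(n)$ at which one sequence can meet a fixed number of targets, each with prevalence between $n^{-o(1)}$ and $1/3$ and error probability between $\exp(-n^{o(1)})$ and a constant below one.
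\end{abstract}

\section{Introduction}

In group testing, the defective members of a population of $n$ items are found by testing pools, and a pool is positive if it contains a defective. We consider noiseless nonadaptive probabilistic group testing (PGT). The vector $\x\in\{0,1\}^n$ of defectives has independent entries with mean $p$, the pools are fixed in advance, and $\x$ must be recovered exactly.

Flodin and Mazumdar \cite{FM} singled out the regime $p=\lambda/\log n$, where pooling stops being useful. They showed that $(\min\{1,\lambda/\log^2 2\}+o(1))n$ tests suffice, and conjectured that this is optimal. Bay, Price and Scarlett \cite{BPS} proved the matching lower bound. For one design with one purpose, the constant is therefore settled.

The two terms of this minimum come from unrelated designs, one pooled and one individual. Suppose that the tests are run in a fixed order and that we do not know when we will stop, because the required reliability or the prevalence is not known in advance. We would like every prefix to be about as good as a design made for its length. Pooled tests are the cheaper choice at first, but they are wasted on any item that is later tested alone. We show that no arrangement of pools avoids this conflict, and we determine its cost. Pooling plays the role of renting, and individual testing the role of buying, in the ski-rental problem.

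\subsection{Related Work}

The survey \cite{AJS} covers PGT in general. Aldridge \cite{A} proved that individual testing is optimal for constant $p$, using an inequality for disguised items that he traces to \cite{AJM}. Coja-Oghlan et al.\ \cite{CGHL} found the threshold for polynomially small $p$ by extracting many items that are disguised independently. That method was carried to denser regimes in \cite{BPS,FM}, which are the works closest to this one. Our lower bound uses the same extraction, but applies it to every prefix under consideration and accounts for the tests item by item.

The upper bound of \cite{FM} uses the near-constant tests-per-item design of \cite{JAS}. We use repeated random partitions, as in the doubly regular designs of \cite{TTS}. Limits on the pool size were studied for a single design in \cite{GGJZ,GHP}.

Competitive analysis entered group testing with Du and Hwang \cite{DH}; see \cite{Wu} for a recent bound and \cite{DM} for algorithms with few stages. In those works, the outcomes determine later pools. Here they can determine only when to stop. Our question is closer to successive refinement in source coding \cite{EC}. The ratio $e/(e-1)$ for randomized ski rental is due to Karlin et al.\ \cite{KMMO}, and the exponential weights and switching distributions in Section~\ref{sec:ratio} adapt their argument. The contribution here is the equivalence between nested designs and a rent-or-buy program, together with the ratios for PGT that follow from it.

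\subsection{Test Sequences and Schedules}

A \emph{test sequence} $M$ is an ordered list of pools of at most $w$ items each, where $w=n$ means no restriction. A \emph{target} is a pair $(p,\epsilon)$. Let $T_M(p,\epsilon)$ be the least $T$ for which some decoder, which may know $p$, recovers $\x$ from the first $T$ outcomes with error probability at most $\epsilon$. Let $T^*(p,\epsilon)=\min_M T_M(p,\epsilon)$, under the same limit $w$. The \emph{competitive ratio} of a family $\F$ of targets is
\[
\rho(\F)=\inf_M\ \sup_{(p,\epsilon)\in\F}\frac{T_M(p,\epsilon)}{T^*(p,\epsilon)}.
\]

Our general result concerns a fixed number $J$ of targets $(p_j,\epsilon_j)$, which may depend on $n$. For a constant $\epsilon_0<1$, we assume
\begin{equation}\label{eq:assume}
n^{-o(1)}\le p_j\le 1/3,\qquad \exp(-n^{o(1)})\le\epsilon_j\le\epsilon_0 .
\end{equation}

An item is \emph{disguised} in a test if another member of the test is defective. It is \emph{totally disguised} if this happens in every test containing it. In a test of size $v$, an item is disguised with probability $e^{-\phi_p(v)}$, where
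\[
\phi_p(v)=-\log\bigl(1-(1-p)^{v-1}\bigr),\qquad \phi_p(1)=\infty .
\]
We call $\phi_p(v)$ the \emph{protection} that the test gives to each member.

A \emph{schedule} consists of weights $\theta_0,\dots,\theta_J\ge0$ with sum $1$, and real numbers $d^b_{r,v}\ge0$ for $0\le b\le J$, $1\le r\le J$ and $2\le v\le w$. It describes testing in $J$ stages. Group $b$ holds a fraction $\theta_b$ of the items. Each of them joins $d^b_{r,v}$ pools of size $v$ in stage $r$, and is tested alone in stage $b+1$ if $b<J$. The schedule is \emph{feasible} if, whenever $\theta_b>0$ and $1\le j\le b$,
\begin{equation}\label{eq:feasible}
\sum_{r\le j}\sum_v d^b_{r,v}\,\phi_{p_j}(v)\ \ge\ \log(n/\epsilon_j).
\end{equation}
Its pooling costs and total costs per item after stage $j$ are
\begin{equation}\label{eq:cost}
c^b_j=\sum_{r\le j}\sum_v \frac{d^b_{r,v}}{v},\qquad
c_j=\sum_{b}\theta_b\bigl(c^b_j+\one\{j>b\}\bigr).
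\end{equation}

\subsection{Notation}

\begin{itemize}
\item Logarithms are natural, and limits are taken as $n\to\infty$.
\item $\ell(p)=\max_{2\le v\le w}v\phi_p(v)$ is the largest total protection that one pool can give.
\item The \emph{price} of a target is $a(p,\epsilon)=\log(n/\epsilon)/\ell(p)$.
\item $p_*=\min_jp_j$, $\Lambda=\max_j\log(n/\epsilon_j)$ and $W=\lceil\Lambda^2/p_*\rceil$. By \eqref{eq:assume}, $W=n^{o(1)}$.
\item For a constant $\xi\in(0,1)$, $R(\xi)=1/\bigl(1-(1-\xi)e^{\xi-1}\bigr)$.
\end{itemize}

Theorems \ref{thm:upper} and \ref{thm:lower} show, under \eqref{eq:assume}, that the lengths $O(n)$ at which one sequence can meet all $J$ targets are given up to $o(n)$ by the costs of feasible schedules. We apply this to three families. In each, the easiest target needs $(\xi+o(1))n$ tests.
\begin{itemize}
\item[$\F_1$:] \emph{Unknown reliability.} Here $w=n$, $p=\xi\log^2 2/\log n$, and $\epsilon$ ranges over $[0,1/2]$.
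\item[$\F_2$:] \emph{Unknown prevalence, limited pools.} Here $w\to\infty$, $w=o(\log n)$, $\epsilon\in(0,1)$ is fixed, and $p$ ranges over $[w^{-1}n^{-1/(\xi w)},1/3]$.
\item[$\F_3$:] \emph{Unknown prevalence, unrestricted pools.} Here $w=n$, $\epsilon\in(0,1)$ is fixed, and $p$ ranges over $[\xi\log^2 2/\log n,1/3]$.
\end{itemize}
We prove that $\rho(\F_1)$ and $\rho(\F_2)$ both converge to $R(\xi)$ (Theorem~\ref{thm:exact}). For $\F_3$ we do not find a closed form. We prove that its ratio is asymptotically between $R(\xi)$ and $7/4$, and that it stays strictly above $e/(e-1)$ when $\xi$ is small (Theorem~\ref{thm:free}).

\section{Upper Bound with Random Partitions}

Every feasible schedule can be realized by partitioning each of its groups at random, many times over.

\subsection{Preliminaries}

The first lemma shows that the tester can use our sequences without knowing $p$, by stopping once the outcomes admit only one explanation.

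\begin{lemma}\label{lem:certify}
If no item is totally disguised, then $\x$ is the only vector consistent with the outcomes. The probability that some item is totally disguised is nondecreasing in $p$.
\end{lemma}
\begin{proof}
Each nondefective lies in a negative test, so it is nondefective in every consistent vector. Each defective lies in a positive test whose other members are all nondefective, so it is defective in every consistent vector. The second statement holds because the event is increasing in $\x$.
\end{proof}

A \emph{round of size $v$} on $N$ items is a uniformly random partition into $\lceil N/v\rceil$ pools, of which all but at most one have size $v$.

\begin{lemma}\label{lem:round}
If at most $k\le N-v$ of the $N$ items are defective, then a round of size $v$ disguises a given item with probability at most $1-(1-k/(N-v))^{v-1}$.
\end{lemma}
\begin{proof}
Expose the at most $v-1$ other members of its pool one at a time. Each is defective with conditional probability at most $k/(N-v)$.
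\end{proof}

\subsection{Combining Together}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume}, and take a feasible schedule with $c_J=O(1)$. There are a test sequence and lengths $T_1\le\dots\le T_J$, with $T_j\le nc_j+o(n)$, such that the following holds for each $j$. At prevalence $p_j$, the first $T_j$ tests leave some item totally disguised with probability at most $\epsilon_j$. If $\theta_J=0$, these can be chosen so that every item is tested alone among the first $T_J$ tests.
\end{theorem}
\begin{proof}
For each $b$ with $\theta_b\ge1/\log n$, form a group of $N_b=\lfloor\theta_bn\rfloor$ items. Test the remaining $o(n)$ items individually at the start. Each group that was formed has $c^b_J=O(\log n)$.

We first simplify the schedule. For $v>W$ and large $n$,
\[
v\phi_{p_j}(v)\le 2ve^{-p_j(v-1)}\le 2(W+1)e^{-\Lambda^2}\le 1/n .
\]
Discarding these sizes therefore lowers the left side of \eqref{eq:feasible} by $o(1)$. Next apply Carath\'eodory's theorem for cones to the vectors $(1/v,\phi_{p_1}(v),\dots,\phi_{p_J}(v))$. It lets us assume that each group uses at most $J+1$ sizes in each stage, with no change in costs or protections.

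Put $\eta=\sqrt{\log(1/p_*)/\log n}$. Then $\eta\to0$ and $\eta\log n/\log(1/p_*)\to\infty$. In stage $r$, perform $\lfloor(1+\eta)d^b_{r,v}\rfloor$ independent rounds of size $v$ on group $b$, for all $b$ and $v$. Also test each item of group $r-1$ alone. A round has $(1+o(1))N_b/v$ pools, so the number $T_j$ of tests through stage $j$ is at most $nc_j+o(n)$. The last assertion of the theorem is immediate.

Fix $j$. Only the groups $b\ge j$ can contain totally disguised items. Rounding down removes at most $J(J+1)$ rounds from a group, each of protection at most $\phi_{p_j}(2)=\log(1/p_j)$. By \eqref{eq:feasible}, for large $n$ the rounds of such a group through stage $j$ have total protection at least
\begin{equation}\label{eq:margin}
\log(n/\epsilon_j)+\tfrac12\eta\log n .
\end{equation}

Let $\delta=n^{-1/3}$. By the Chernoff bound, every group has at most $(1+\delta)p_jN_b$ defectives, except with probability $\exp(-n^{1/3-o(1)})=o(\epsilon_j)$. Fix an $\x$ with this property. By Lemma~\ref{lem:round} and the concavity of $p\mapsto1-(1-p)^{v-1}$, a round of size $v\le W$ disguises a given item with probability at most
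\[
1-\bigl(1-(1+2\delta)p_j\bigr)^{v-1}\le(1+2\delta)e^{-\phi_{p_j}(v)} .
\]
Given $\x$, the rounds are independent. A group has $O(W\log n)=n^{o(1)}$ of them, so the factors $1+2\delta$ multiply to $1+o(1)$. By \eqref{eq:margin} and a union bound, some item is totally disguised with probability at most $(1+o(1))\epsilon_jn^{-\eta/2}=o(\epsilon_j)$.

Thus the $j$th failure probability, averaged over the partitions, is $o(\epsilon_j)$. As $J$ is fixed, Markov's inequality gives one choice of partitions that works for every $j$.
\end{proof}

\section{A Matching Lower Bound}

In this section we assume \eqref{eq:assume} and take an arbitrary sequence $M$ with $T_M(p_j,\epsilon_j)\le T_j$ for all $j$, where $T_1\le\dots\le T_J=O(n)$. We will read a feasible schedule off its first $T_J$ tests. The basic tool is the following consequence of the Harris inequality.

\begin{lemma}[\cite{A}, Lemma 4]\label{lem:harris}
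Under the i.i.d.\ prior with prevalence $p$, an item whose tests have sizes $v_1,v_2,\dots$ is totally disguised with probability at least $\exp(-\sum_t\phi_p(v_t))$.
\end{lemma}

\subsection{Removing Large Tests and Very-Present Items}

We use the preprocessing of \cite{CGHL,BPS,FM}. It must be done once for the whole sequence, so that a test has the same size for every target.

\begin{lemma}\label{lem:clean}
By emptying some tests and deleting $o(n)$ items, we can obtain a design in which every test has at most $W$ items and every item is in at most $W\log n$ tests. For each $j$, its first $T_j$ tests recover the remaining items at prevalence $p_j$ with error probability at most $(1+o(1))\epsilon_j$.
\end{lemma}
\begin{proof}
Empty all tests with more than $W$ items. A decoder can treat them as positive, and this adds at most $T_Je^{-\Lambda^2}=o(\epsilon_j)$ to its error probability.

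Now delete the items that lie in more than $W\log n$ tests. There are at most $T_J/\log n=o(n)$ of them. A decoder for the reduced design can sample their statuses from the prior, compute the outcomes that the tests would have had before the deletion, and run the previous decoder. Its error probability is no larger.
\end{proof}

\subsection{Lower Bounding the Protection of Most Items}

From now on, tests and their sizes refer to the reduced design. Let $s_j(i)$ be the sum of $\phi_{p_j}(v)$ over the tests among the first $T_j$ that contain item $i$, where $v$ is the size of the test.

\begin{lemma}\label{lem:protect}
There is a $\gamma=o(1)$ such that all but $o(n)$ items satisfy $s_j(i)\ge(1-\gamma)\log(n/\epsilon_j)$ for every $j$.
\end{lemma}
\begin{proof}
Let $N[i]$ consist of $i$ and the items that share a test with it. These sets have size at most $Q=1+W^2\log n=n^{o(1)}$. Since sharing a test is a symmetric relation, each of them meets at most $Q^2$ such sets, itself included.

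Fix $j$, and put
\[
s=\log(n/\epsilon_j)-\log\bigl(Q^2\log n/p_j\bigr)=(1-o(1))\log(n/\epsilon_j).
\]
Let $U$ be the set of items with $s_j(i)<s$. We can greedily choose at least $|U|/Q^2$ items of $U$ whose sets $N[i]$ are disjoint. For these items, the events ``$i$ is defective and totally disguised in the first $T_j$ tests'' are independent. Each has probability at least $p_je^{-s}$, by Lemma~\ref{lem:harris} and because being disguised is independent of the item's own status.

If one of these events occurs, making $i$ nondefective gives a strictly more likely vector with the same outcomes. The maximum a posteriori decoder, which is optimal, then errs. Hence
\[
1-(1+o(1))\epsilon_j\le\exp\bigl(-p_je^{-s}|U|/Q^2\bigr).
\]
As $\epsilon_j\le\epsilon_0<1$, this gives $|U|=O(\epsilon_jQ^2e^s/p_j)=O(n/\log n)$. Take the union over the $J$ targets.
\end{proof}

\subsection{Combining Together}

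Call the $n-o(n)$ items that satisfy Lemma~\ref{lem:protect} \emph{good}. Put $T_0=0$, and let stage $r$ consist of tests $T_{r-1}+1,\dots,T_r$. Assign a good item to group $b$ if it is first tested alone in stage $b+1$, and to group $J$ if it is never tested alone.

Let $\theta_b$ be the fraction of good items in group $b$. For $v\ge2$, let $(1-\gamma)d^b_{r,v}$ be the average, over the items of group $b$, of the number of tests of size $v$ in stage $r$ that contain the item. For $j\le b$, the protection $s_j(i)$ of an item in group $b$ comes only from tests of size at least two. Averaging Lemma~\ref{lem:protect} over the group thus gives \eqref{eq:feasible}.

To bound the cost, let each nonempty test of size $v$ charge $1/v$ to each of its members. The first $T_j$ tests charge at most $T_j$ in total. Their average charge to an item of group $b$ is at least $(1-\gamma)c^b_j+\one\{j>b\}$. Hence $(n-o(n))(1-\gamma)c_j\le T_j$, and we have proved the following.

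\begin{theorem}\label{thm:lower}
Assume \eqref{eq:assume}. If a test sequence satisfies $T_M(p_j,\epsilon_j)\le T_j$ for all $j$, where $T_1\le\dots\le T_J=O(n)$, then there is a feasible schedule with $nc_j\le(1+o(1))T_j$ for all $j$.
\end{theorem}

When $J=1$, group $0$ costs $1$ at best and group $1$ costs $a(p,\epsilon)$ at best. Since $T^*\le n$, we obtain the benchmark that we need. For constant $\epsilon$ and unrestricted pools, it is the threshold of \cite{BPS}.

\begin{corollary}\label{cor:single}
For every target satisfying \eqref{eq:assume}, $T^*(p,\epsilon)=n\min\{1,a(p,\epsilon)\}+o(n)$.
\end{corollary}

\section{Determining the Constant in the Competitive Ratio}\label{sec:ratio}

\subsection{Preliminaries}

Let $f(u)=-\log(1-e^{-u})$ and $\psi(u)=uf(u)/\log^2 2$. The function $\psi$ is continuous on $(0,\infty)$, tends to $0$ at both ends, and takes its maximum value $1$ only at $u=\log2$.

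\begin{lemma}\label{lem:efficiency}
Let $p\to0$.
\begin{enumerate}
\item Uniformly in $v\ge2$, we have $v\phi_p(v)\le(\log^2 2/p)\bigl(\psi(p(v-1))+o(1)\bigr)$. Uniformly for $pv$ in a compact subset of $(0,\infty)$, we have $v\phi_p(v)\sim(\log^2 2/p)\psi(pv)$.
\item If $w\to\infty$ and $wp\to0$, then $\ell(p)\sim w\phi_p(w)\sim w\log(1/(wp))$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\phi_p(v)\le f(p(v-1))\le f(p)$, so $v\phi_p(v)\le(v-1)f(p(v-1))+f(p)$, and $pf(p)\to0$. For bounded $pv$, we have $(1-p)^{v-1}\sim e^{-pv}$. This proves the first part. For the second, uniformly in $2\le v\le w$,
\[
\phi_p(v)=\log\frac1{wp}+\log\frac{w}{v-1}+o(1),\qquad v\log\frac{w}{v-1}\le w .\qedhere
\]
\end{proof}

It follows that, for every fixed $a\ge\xi$ and large $n$, each of our families contains a target $t(a)$ that satisfies \eqref{eq:assume} and has price $a+o(1)$. We take
\[
\epsilon=\tfrac12n^{1-a/\xi}\ \text{ in }\F_1,\qquad
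p=w^{-1}n^{-1/(aw)}\ \text{ in }\F_2,\qquad
p=\frac{a\log^2 2}{\log n}\ \text{ in }\F_3 .
\]
Fix a positive integer $m$, and let $h=(1-\xi)/m$ and $J=m+2$. We use the targets $t(a_1),\dots,t(a_J)$, where
\[
a_0=0,\qquad a_j=\xi+(j-1)h\quad(1\le j\le m+1),\qquad a_J=2 .
\]
Write $\Delta_j=a_j-a_{j-1}$, and note that $a_{m+1}=1$ and $\Delta_J=1$.

\subsection{Lower Bounding $\rho$}

Let $\F$ be any of the three families. Suppose that $\rho(\F)<\rho$ for a constant $\rho$ and infinitely many $n$, and restrict to these $n$. By Corollary~\ref{cor:single} and Theorem~\ref{thm:lower}, there is a feasible schedule with
\begin{equation}\label{eq:cj}
c_j\le\rho\min\{a_j,1\}+o(1)\qquad(1\le j\le J).
\end{equation}
Consider a group with $\theta_b>0$. Since $\phi_p(v)\le\ell(p)/v$, feasibility gives $c^b_j\ge a_j-o(1)$ for $j\le b$. Also $c^b_j$ is nondecreasing in $j$. So for all $j$,
\[
z^b_j:=c^b_j-a_{\min\{j,b\}}\ge-o(1).
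\]

Define $\Pi_1=1$, $\Pi_{j+1}=(1-\Delta_j)\Pi_j$ and $\pi_j=\Delta_j\Pi_j$. Then $\Pi_{J+1}=0$ and $\Pi_r=\sum_{j\ge r}\pi_j$. Summation by parts gives, for every $0\le b\le J$,
\[
\sum_j\pi_j\bigl(a_{\min\{j,b\}}+\one\{j>b\}\bigr)=\sum_{r\le b}\Delta_r\Pi_r+\Pi_{b+1}=1 .
\]
In the same way,
\[
\sum_j\pi_j\min\{a_j,1\}=1-\Pi_J=1-(1-\xi)(1-h)^m .
\]
Multiplying \eqref{eq:cj} by $\pi_j$ and summing, we obtain
\begin{equation}\label{eq:dual}
\rho\bigl(1-(1-\xi)(1-h)^m\bigr)\ \ge\ 1+\sum_b\theta_b\sum_j\pi_jz^b_j-o(1).
\end{equation}
Let $n\to\infty$ and then $m\to\infty$. For all three families, this proves
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\rho(\F)\ge R(\xi).
\end{equation}

\subsection{Upper Bounding $\rho$}

The next lemma turns a randomized ski-rental strategy into a deterministic test sequence, with the groups taking the place of the random choice.

\begin{lemma}\label{lem:rent}
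Let $\F$ be one of the three families, and let $\kappa,\rho$ be constants. Suppose that for every $m$ and every $b<J$ there are numbers $d^b_{r,v}$ satisfying \eqref{eq:feasible} with $c^b_j\le\kappa a_{\min\{j,b\}}+o(1)$ for all $j$. Suppose also that a random variable $B\in[0,1]$ satisfies
\[
C(a):=\kappa\,\E[\min\{a,B\}]+\Pr[B<a]\le\rho\min\{a,1\}\qquad\text{for all }a\ge\xi .
\]
Then $\limsup\rho(\F)\le\rho$.
\end{lemma}
\begin{proof}
Take $\theta_b=\Pr[a_b\le B<a_{b+1}]$ for $b<J$, and $\theta_J=0$. Then $c_j\le C(a_j)+o(1)$. Theorem~\ref{thm:upper} gives a sequence with $T_j\le\rho n\min\{a_j,1\}+o(n)$ that tests every item alone by time $T_J$.

Consider a target of $\F$ between $t(a_j)$ and $t(a_{j+1})$, where $j\le m$. By Lemma~\ref{lem:certify}, the sequence meets it by time $T_{j+1}$. Moreover $T^*\ge na_j-o(n)$, uniformly over these targets. In $\F_1$ this follows from monotonicity in $\epsilon$. In $\F_2$ and $\F_3$ it follows because the price increases with $p$, and Corollary~\ref{cor:single} applies to every sequence of prevalences in the range.

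A target beyond $t(1)$ is met with zero error by time $T_J$, and has $T^*\ge n-o(n)$ for the same reasons. Thus $\rho(\F)\le\rho(1+h/\xi)+o(1)$. Let $m\to\infty$.
\end{proof}

\subsection{Combining Together}

\begin{theorem}\label{thm:exact}
For every fixed $\xi\in(0,1)$,
\[
\lim_{n\to\infty}\rho(\F_1)=\lim_{n\to\infty}\rho(\F_2)=\frac1{1-(1-\xi)e^{\xi-1}} .
\]
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:liminf}. By Lemma~\ref{lem:efficiency}, one pool size $v$ satisfies $v\phi_{p_j}(v)\sim\ell(p_j)$ for all $j$. It is $v=\lceil(\log2)/p\rceil$ in $\F_1$ and $v=w$ in $\F_2$. Taking $d^b_{r,v}=(1+o(1))v\Delta_r$ for $r\le b$, and zero otherwise, meets the first hypothesis of Lemma~\ref{lem:rent} with $\kappa=1$.

Write $R=R(\xi)$, and define $B$ by
\[
\Pr[B\ge a]=S(a):=R\bigl(1-e^{\max\{a,\xi\}-1}\bigr)\qquad(0<a\le1),
\]
with the remaining mass at $0$. This is a distribution because $S(\xi)\le1$. On $(0,1]$ we have $C(a)=\int_0^aS+1-S(a)$. Therefore $C(\xi)=1-(1-\xi)S(\xi)=R\xi$, and $C'=S-S'=R$ on $(\xi,1)$. Since $S(1)=0$, the function $C$ is constant for $a\ge1$. So $C(a)=R\min\{a,1\}$ for $a\ge\xi$, and Lemma~\ref{lem:rent} applies.
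\end{proof}

In $\F_3$, no pool size is efficient at two different prevalences. This makes the problem strictly harder than ski rental, at least for small $\xi$.

\begin{theorem}\label{thm:free}
For every fixed $\xi\in(0,1)$,
\[
R(\xi)\le\liminf_{n\to\infty}\rho(\F_3)\le\limsup_{n\to\infty}\rho(\F_3)<7/4 .
\]
Moreover, there are absolute constants $c,\xi_0>0$ such that $\liminf\rho(\F_3)\ge e/(e-1)+c$ whenever $\xi\le\xi_0$.
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:liminf}.

\emph{The bound $7/4$.} We let the pools shrink as testing proceeds. Put $\kappa=1.24$ and $v(s)=\lceil\log n/(4s\log^2 2)\rceil$, and fix a small $\sigma\in(0,\xi)$. For $r\le b$, let $d^b_{r,v}/v$ be $\kappa$ times the length of the set
\[
\{s\in(a_{r-1},a_r]:\ s\ge\sigma,\ v(s)=v\},
\]
and let it be zero for $r>b$. Then $c^b_j\le\kappa a_{\min\{j,b\}}$. By Lemma~\ref{lem:efficiency}, for $j\le b$ the left side of \eqref{eq:feasible} equals
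\[
\kappa\int_\sigma^{a_j}v(s)\phi_{p_j}(v(s))\,ds
\ \sim\ \frac{\kappa\log n}{4\log^2 2}\int_{1/4}^{a_j/(4\sigma)}\frac{f(u)}u\,du .
\]
Expanding $f$ gives $\int_{1/4}^\infty f(u)\,du/u=\sum_{k\ge1}E_1(k/4)/k$, where $E_1$ is the exponential integral. For $k=1,\dots,8$, the values $E_1(k/4)$ exceed
\[
1.044,\ \ 0.559,\ \ 0.340,\ \ 0.219,\ \ 0.146,\ \ 0.100,\ \ 0.069,\ \ 0.048 ,
\]
so the sum exceeds $1.553$. Since $1.553\kappa>1.925>4\log^2 2$, condition \eqref{eq:feasible} holds for small $\sigma$ and large $n$.

Now put $\rho=\kappa/(1-e^{-\kappa})<7/4$ and $\Pr[B\ge a]=S(a):=(\rho/\kappa)(1-e^{\kappa(a-1)})$ on $[0,1]$. Then $C(0)=0$ and $C'=\kappa S-S'=\rho$ on $(0,1)$, while $C$ is constant for $a\ge1$. Lemma~\ref{lem:rent} applies.

\emph{The strict lower bound.} Decreasing $\xi$ enlarges $\F_3$, so it suffices to treat $\xi=1/K$ for one large multiple $K$ of $8$. Take $m=K-1$, so that $a_j=j/K$ and $\pi_j=K^{-1}(1-1/K)^{j-1}$ for $j\le K$. In \eqref{eq:dual} we may assume $\rho\le7/4$. The properties of $\psi$ give
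\[
g:=\sup_{u>0}\tfrac12\bigl(\psi(u)+\psi(2u)\bigr)\in[1/2,1).
\]

Let $b\ge K/2$ with $\theta_b>0$, and let $K/8<j\le K/4$. Note that $p_{2j}=2p_j$. Apply the first part of Lemma~\ref{lem:efficiency} in \eqref{eq:feasible} at targets $j$ and $2j$, multiply by $a_j/\log n$ and $a_{2j}/\log n$ respectively, and add. Each unit of cost spent through stage $j$ contributes at most $2g+o(1)$. Each unit spent in stages $j+1,\dots,2j$ contributes at most $1+o(1)$. Hence
\[
3a_j-o(1)\le 2g\,c^b_j+(c^b_{2j}-c^b_j).
\]
As $0\le2g-1\le1$ and $z^b_j\ge-o(1)$, it follows that
\[
z^b_j+z^b_{2j}\ge2(1-g)a_j-o(1)\ge(1-g)/4-o(1).
\]
The $K/8$ pairs $\{j,2j\}$ are disjoint, and all their weights $\pi$ are at least $1/(2K)$. Thus $\sum_j\pi_jz^b_j\ge(1-g)/64-o(1)$ for each such group.

By \eqref{eq:cj}, we have $\sum_{b<K/2}\theta_b\le c_{K/2}\le7/8+o(1)$. So the groups $b\ge K/2$ have total weight at least $1/8-o(1)$, and \eqref{eq:dual} yields
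\[
\rho\ \ge\ \frac{1+(1-g)/512}{1-(1-1/K)^K}.
\]
For large $K$, the right side exceeds $e/(e-1)$.
\end{proof}

\section{Conclusion and Discussion}

The threshold $\min\{1,\lambda/\log^2 2\}n$ is tight for a single design, but the designs that attain it cannot be refined without loss. When $\lambda=\xi\log^2 2$ is known and $\xi<1$, the unavoidable loss over error probabilities in $[0,1/2]$ is exactly the factor $R(\xi)$. For example, $R(1/2)\approx1.435$. The sequences that attain this factor split the population into groups, which abandon pooling at staggered times.

Insisting on optimality at one length is more costly. Suppose a sequence meets the target $t(\xi)$ of $\F_1$ with $(\xi+o(1))n$ tests. Theorem~\ref{thm:lower} with $J=2$ forces $\theta_0=o(1)$, so the sequence needs $(\min\{a,1+\xi\}-o(1))n$ tests to meet $t(a)$. In particular, it takes $n-o(n)$ further tests to bring the error probability down to $\frac12n^{-1/\xi}$. This is asymptotically as many as discarding the design and testing every item alone.

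We have not determined the ratio for an unknown prevalence with unrestricted pools. For small $\xi$, it lies strictly between $e/(e-1)\approx1.582$ and $7/4$. Theorems \ref{thm:upper} and \ref{thm:lower} reduce the question to an optimization over schedules, which is a linear program in the variables $\theta_b$ and $\theta_bd^b_{r,v}$. Our upper bound does not adapt a group's pool sizes to its switching time, and doing so may lower it. Polynomially small prevalences fall outside \eqref{eq:assume} and are not treated here.

\end{document}
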